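# Sharp Growth Conditions on the Weight in the Inertial Generalized $f$-Projection Method

Claude

*Autonomous unpublished manuscript*

### Abstract

The generalized $f$-projection minimizes $\phi(\cdot,a)+2\varpi f$, and the shrinking projection methods built on it keep the weight $\varpi$ fixed. We determine how fast the weight may be increased. We consider nondecreasing weights $\varpi_n$, inertial parameters in $[0,1]$, a bounded initial set, a convex Lipschitz function $f$ and a relatively nonexpansive mapping.

In every infinite-dimensional uniformly convex and uniformly smooth Banach space, the iterates converge for all such data if and only if the weights are bounded. For unbounded weights, the values of $f$ always converge to its minimum over the solution set if and only if $\sum 1/\varpi_n=\infty$. In $\ell^q$, $2\le q<\infty$, the iterates converge strongly for all data with an error bound of order $\theta\in(0,1]$ if and only if $\varpi_{n+\lceil\varpi_n^{q/\theta}\rceil}/\varpi_n\to1$. For $\varpi_n=n^\nu$ in $\ell^2$ with $\theta=1$, the thresholds are $\nu<1/2$ for the iterates and $\nu\le1$ for the values. Both remain sharp when $f$ is linear, the mapping is a metric projection and Slater's condition holds.

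**Keywords:** Generalized $f$-projection, Inertial algorithm, Shrinking projection method, Cutting planes, Error bound, Counterexample.
**MSC2010:** 47H09, 47J25, 90C25.

## 1 Introduction

Shrinking projection methods approximate a solution set from outside by half-spaces and project a fixed anchor onto what remains. With the generalized $f$-projection, a convex function $f$ takes part in choosing the solution. This article asks how much influence $f$ can be given before convergence is lost.

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$, and let
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C$, Alber's generalized projection $\Pi_Ca$ is the minimizer of $\phi(\cdot,a)$ on $C$ [1]. In 2006, Wu and Huang [2] introduced the generalized $f$-projection $\Pi^f_Ca$, which minimizes
$$G(x,Ja)=\phi(x,a)+2\varpi f(x)$$
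on $C$. Here $f$ is convex and the weight $\varpi$ is a positive number.

**Definition 1.1.** A mapping $T:E\to E$ with fixed point set $F(T)\ne\emptyset$ is *relatively nonexpansive* [3] if $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in E$, and if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

In 2008, Takahashi, Takeuchi and Kubota [4] introduced the shrinking projection method. In 2010, Li, Huang and O'Regan [5] used $\Pi^f$ to approximate fixed points of relatively nonexpansive mappings, and in 2013 Saewan et al. [6] treated countable families in a larger class. In 2024, Umar, Tafida and Haruna [7] added inertia, maximal monotone operators and equilibrium problems. If $u_n$ is the result of applying their operators to $w_n$, their iteration has the form
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1});\\ Q_{n+1}=\{z\in Q_n:G(z,Ju_n)\le G(z,Jw_n)+\delta_n\};\\ x_{n+1}=\Pi^f_{Q_{n+1}}x_1.\end{cases}$$

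In [5–7] the weight is fixed. The limit is therefore a compromise between a small value of $f$ and nearness to the anchor. To minimize $f$ itself over the solution set, one must in general let the weight tend to infinity. Since $f$ cancels in the definition of $Q_{n+1}$, this affects only the projection step.

**Definition 1.2.** A *problem* in $E$ consists of a bounded closed convex set $Q$, an anchor $a\in E$, a continuous convex function $f:E\to\mathbb R$ that is Lipschitz on $Q$, and a relatively nonexpansive mapping $T$ with $\Gamma:=Q\cap F(T)\neq\emptyset$. We write $f^*=\min_\Gamma f$ and $\Gamma^*=\{x\in\Gamma:f(x)=f^*\}$. The problem has an *error bound of order* $\theta\in(0,1]$ if on each bounded set there is a constant $\kappa$ such that
$$\operatorname{dist}(x,\Gamma)\le\kappa\big(\|x-Tx\|+\operatorname{dist}(x,Q)\big)^\theta .$$

Throughout, $0<\varpi_1\le\varpi_2\le\cdots$ and $\alpha_n\in[0,1]$, with $\alpha_1=0$. We study the one-operator scheme
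$$\begin{cases}Q_1=Q;\\ x_n=\operatorname{argmin}_{Q_n}G_n,\qquad G_n:=\phi(\cdot,a)+2\varpi_nf;\\ w_n=x_n+\alpha_n(x_n-x_{n-1});\\ Q_{n+1}=\{z\in Q_n:\phi(z,Tw_n)\le\phi(z,w_n)\}.\end{cases}\tag{1.1}$$

For $\varpi_n=\infty$ and no inertia, this becomes a cutting-plane method of Kelley's type [8]. The closest lower bounds that we know concern speed. Kelley's method can need a number of steps exponential in the dimension [9, §3.3.2]. Lower bounds are also known for cutting planes with a fixed regularization [10], for Haugazeau's method [11], and for bilevel minimization within a prescribed number of steps [12].

Growing weights are familiar in diagonal proximal and gradient methods. There, $\sum1/\varpi_n=\infty$ is the slow-control condition of Cabot [13], and Boţ et al. [14] prove weak convergence under Hölder error bounds. Those methods move from the previous iterate, whereas (1.1) minimizes afresh over an outer approximation. We know of no earlier criterion on the weights in (1.1).

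We prove three exact criteria, each valid for every choice of $\{\alpha_n\}$.

1. If $\dim E=\infty$, then $\{x_n\}$ converges strongly for every problem if and only if $\{\varpi_n\}$ is bounded.
2. If $\dim E=\infty$ and $\varpi_n\to\infty$, then $f(x_n)\to f^*$ for every problem if and only if $\sum1/\varpi_n=\infty$.
3. If $E=\ell^q$, $2\le q<\infty$, then $\{x_n\}$ converges strongly for every problem with an error bound of order $\theta$ if and only if
$$\lim_{n\to\infty}\frac{\varpi_{n+\lceil\varpi_n^{q/\theta}\rceil}}{\varpi_n}=1.\tag{1.2}$$

Condition (1.2) is a discrete form of Beurling slow variation for $\varpi_n^{q/\theta}$; see [15, §2.11]. For $\varpi_n=n^\nu$ it means $\nu<\theta/q$. It also excludes weights that double in a single step infinitely often, however slowly they grow.

The counterexamples behind these criteria use specially built mappings. A second construction shows that in $\ell^2$ the thresholds $\varpi_n=\sqrt n$ and $\sum1/\varpi_n=\infty$ persist when $T$ is an exact metric projection.

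## 2 Preliminaries

The mappings $J$ and $J^{-1}$ are uniformly continuous on bounded sets, $\Pi_C$ is continuous, and $\phi(p,J^{-1}\cdot)$ is convex on $E^*$ [1]. The fixed point set of a relatively nonexpansive mapping is closed and convex [3].

**Lemma 2.1** (see [16]). *For bounded sequences in $E$, $\phi(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$.*

**Lemma 2.2** (see [5]). *On a nonempty closed convex set $C$, the function $G_n$ has a unique minimizer $\hat x$, and $\phi(y,\hat x)\le G_n(y)-G_n(\hat x)$ for all $y\in C$.*

The next estimates are of a standard kind. The second lets us handle inertia without losing an exponent.

**Lemma 2.3.** *Let $E=L^q(\mu)$, $2\le q<\infty$. There are constants $c,C>0$, depending only on $q$, such that:*

*(i) $\phi(x,y)\ge c\rho^{2-q}\|x-y\|^q$ whenever $\|x\|,\|y\|\le\rho$;*

*(ii) $\phi(x,w)\le C\big(\phi(x,y)+\phi(y,z)\big)$ whenever $w=y+\alpha(y-z)$ with $\alpha\in[0,1]$.*

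*Proof.* The second derivative of $\frac12\|\cdot\|^2$ at $z\ne0$ in the direction $v$ is
$$(q-1)\|z\|^{2-q}\int|z|^{q-2}v^2-(q-2)\|z\|^{2-2q}\Big(\int|z|^{q-2}zv\Big)^2 .$$
By the Cauchy–Schwarz inequality, it lies between $1$ and $q-1$ times $\|z\|^{2-q}\int|z|^{q-2}v^2$. For real $b,b'$, homogeneity and compactness show that $\int_0^1(1-\tau)|b+\tau(b'-b)|^{q-2}d\tau$ is comparable to $(|b|+|b'|)^{q-2}$. Put
$$A(x,y)=\int(|x|+|y|)^{q-2}|x-y|^2\ \ge\ \|x-y\|^q.$$
Taylor's formula gives $\phi(x,y)\ge c\rho^{2-q}A(x,y)$, which proves (i). It also gives $\phi(x,y)\le C\rho^{2-q}A(x,y)$ if the norm is at least $\rho/2$ on the segment $[x,y]$.

For (ii), let $m=\max\{\|x-y\|,\|y-z\|\}$, which we may assume positive. If $m>\|y\|/8$, all four points have norm at most $9m$. Then $\phi(x,w)\le(18m)^2$, and (i) gives $\phi(x,y)+\phi(y,z)\ge cm^2$.

If $m\le\|y\|/8$, then $\phi$ is comparable to $\|y\|^{2-q}A$ on each of the three pairs. With $k=\max\{|x-y|,|y-z|\}$ taken pointwise, the integrand of $A(x,w)$ is at most $2^q(|y|+k)^{q-2}k^2$. This is at most a constant times the integrand of $A(x,y)$ or of $A(y,z)$, according to which term attains the maximum. ∎

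The last lemma provides three cuts in a plane. We write $\pi$ for the first coordinate on Euclidean $\mathbb R^2$.

**Lemma 2.4.** *For $(\rho_1,\dots,\rho_4)\in[0,1]^4$ there are unit vectors $v_1,v_2,v_3\in\mathbb R^2$ and linear functionals $\ell_1,\ell_2,\ell_3$, depending continuously on the $\rho_i$, with the following properties. Put*
$$\hat w_1=(1+\rho_1)v_1,\quad \hat w_2=v_2+\rho_2(v_2-v_1),\quad \hat w_3=v_3+\rho_3(v_3-v_2),\quad \hat w_4=-\rho_4v_3 .$$

*(i) The vector $v_i$ is the only maximizer of $\pi$ on $\{v:|v|\le1,\ \ell_l(v)\le0\text{ for }l<i\}$, and $\pi(v_i)>0$. A small counterclockwise rotation of $v_i$ makes these $\ell_l$ strictly negative.*

*(ii) Some combination of $\ell_1,\ell_2,\ell_3$ with positive coefficients vanishes.*

*(iii) We have $\ell_i(\hat w_i)=1$, $\ell_2(\hat w_1)<11/4$ and $\ell_1(\hat w_4)<1$. For all other pairs $l\ne i$, $\ell_l(\hat w_i)\le0$.*

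*Proof.* Let $b=1+\rho_1$ and define $\beta\in(0,90^\circ)$ by $\cos\beta=(16+5b)/30$. Let $\beta'=90^\circ-\varepsilon$ and $\beta''=90^\circ-2\varepsilon$ for a small fixed $\varepsilon>0$. Take $v_1,v_2,v_3$ at the angles $0,\beta,\beta'$. Let $\ell_1,\ell_2,\ell_3$ vanish on the lines at the angles $\beta,\beta',\beta''$, and normalize them by $\ell_i(\hat w_i)=1$.

We have $\pi(\hat w_2)\ge2\cos\beta-1\ge2/5$. Hence, for small $\varepsilon$, the angle of $\hat w_2$ lies in $[\beta,\beta'')$. The angle of $\hat w_3$ lies in $[\beta',\beta+180^\circ)$. So the normalization is possible, and (i) and the sign conditions in (iii) follow. Since $\beta<\beta''<\beta'$, the functional $-\ell_3$ is a positive combination of $\ell_1$ and $\ell_2$. This gives (ii).

By compactness, it suffices to check the two strict inequalities at $\varepsilon=0$. There,
$$\ell_2(\hat w_1)\le\frac b{2\cos\beta-1}=\frac{15b}{1+5b}\le\frac{30}{11}<\frac{11}4,\qquad \ell_1(\hat w_4)\le\frac{\cot\beta}b .$$
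The last quotient is less than $1$ exactly when $(16+5b)/30<b/\sqrt{1+b^2}$. This holds at $b=1$ and $b=2$, and between them because the right side is concave. ∎

## 3 Main results

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.1) for a problem in $E$.*

*(a) If $\varpi_n\to\varpi<\infty$, then $x_n$ converges strongly to the minimizer of $\phi(\cdot,a)+2\varpi f$ on $\Gamma$.*

*(b) If $\varpi_n\to\infty$ and $\sum1/\varpi_n=\infty$, then $f(x_n)\to f^*$, and a subsequence of $\{x_n\}$ converges weakly to a point of $\Gamma^*$.*

*(c) Let $E=L^q(\mu)$, $2\le q<\infty$, and let the problem have an error bound of order $\theta$. If $\varpi_n\to\infty$ and (1.2) holds, then $x_n\to\Pi_{\Gamma^*}a$ strongly.*

*Proof.* The sets $Q_n$ are closed and convex and contain $\Gamma$, so the scheme is well defined. The sequences $\{x_n\}$, $\{w_n\}$ and $\{Tw_n\}$ are bounded.

**Step 1: a monotone quantity.** Let $h=\phi(\cdot,a)$, let $R>0$ bound $h$ on $Q$, and put
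$$F_n=f+\frac{h-R}{2\varpi_n},\qquad U_n=F_n(x_n)=\min_{Q_n}F_n,\qquad d_n=\phi(x_{n+1},x_n).$$
On $Q$ we have $F_n\le F_{n+1}\le f$. Lemma 2.2 therefore gives, for $m>n$,
$$\frac{\phi(x_m,x_n)}{2\varpi_n}\le F_n(x_m)-U_n\le U_m-U_n,\qquad U_m\le f^*.\tag{3.1}$$
Thus $\{U_n\}$ converges and $\sum d_n/\varpi_n<\infty$. Since $x_{n+1}\in Q_{n+1}$,
$$\phi(x_{n+1},Tw_n)\le\phi(x_{n+1},w_n).\tag{3.2}$$
Along any subsequence on which $d_n+d_{n-1}\to0$, Lemma 2.1 and (3.2) give $w_n-x_n\to0$ and $w_n-Tw_n\to0$. The weak cluster points of $x_n$ along such a subsequence lie in $\Gamma$.

**Step 2: proof of (a) and (b).** If the weights are bounded, (3.1) and Lemma 2.1 show that $\{x_n\}$ is Cauchy. Its limit lies in $\Gamma$ by Step 1. Passing to the limit in $G_n(x_n)\le G_n(p)$ for $p\in\Gamma$ proves (a).

In case (b), monotonicity of the weights gives $\sum(d_n+d_{n-1})/\varpi_n<\infty$. Hence $\liminf(d_n+d_{n-1})=0$, and $\{x_n\}$ has a weak cluster point $x\in\Gamma$. Since $f(x_n)-U_n\to0$, the values converge, and
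$$f^*\le f(x)\le\lim f(x_n)=\lim U_n\le f^*.$$

**Step 3: the gap in case (c).** Let $x^*=\Pi_{\Gamma^*}a$, and let $p_n$ minimize $G_n$ on $\Gamma$. From $G_n(p_n)\le G_n(x^*)$ we obtain $h(p_n)\le h(x^*)$ and $f(p_n)\to f^*$. Hence $p_n\rightharpoonup x^*$ and $h(p_n)\to h(x^*)$. Uniform convexity gives $p_n\to x^*$. By Lemma 2.2,
$$D_n:=G_n(p_n)-G_n(x_n)\ge\phi(p_n,x_n),$$
so it remains to prove that $D_n\to0$.

Put $Y_n=D_n+R$. Then
$$\frac{Y_n}{2\varpi_n}=\min_\Gamma\Big(f+\frac h{2\varpi_n}\Big)-U_n .$$
The minimum is nonincreasing in $n$, so (3.1) gives
$$\frac{Y_{n+1}}{\varpi_{n+1}}\le\frac{Y_n-d_n}{\varpi_n}.\tag{3.3}$$

By Lemma 2.3 and (3.2), both $\|w_n-x_n\|$ and $\|w_n-Tw_n\|$ are at most $C(d_n+d_{n-1})^{1/q}$. The error bound at $w_n$ yields $\operatorname{dist}(x_n,\Gamma)\le C(d_n+d_{n-1})^{\theta/q}$. Since $G_n$ is $C\varpi_n$-Lipschitz on $Q$, we also have $D_n\le C\varpi_n\operatorname{dist}(x_n,\Gamma)$. With $\gamma=q/\theta$, it follows that
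$$d_n+d_{n-1}\ge c\,(D_n/\varpi_n)^\gamma.\tag{3.4}$$

**Step 4: $D_n\to0$.** Define $n_1=2$ and $n_{j+1}=n_j+\lceil\varpi_{n_j}^\gamma\rceil$, and put
$$b_j=\varpi_{n_{j+1}}/\varpi_{n_j},\qquad y_j=Y_{n_j},\qquad m_j=\min\{D_n:n_j\le n\le n_{j+1}\}.$$
Condition (1.2) gives $b_j\to1$. Summing (3.4) over $n_j<n<n_{j+1}$ shows that $\sum_{n_j\le n<n_{j+1}}d_n\ge c\,m_j^\gamma$ for large $j$. Hence (3.3) implies
$$y_{j+1}\le b_j(R+m_j),\qquad y_{j+1}\le b_jy_j-c\,m_j^\gamma .$$

Fix $\delta>0$. If $j$ is large and $y_{j+1}\ge R+\delta$, the first inequality gives
$$m_j\ge\Big(\frac1{b_j}-\frac R{R+\delta}\Big)y_{j+1}\ge c_\delta\, y_{j+1}.$$
Since $\gamma\ge1$ and $y_{j+1}\ge R$, the second inequality then gives $y_{j+1}\le\lambda y_j$ with $\lambda<1$ independent of $j$. Thus $y_{j+1}\le\max\{R+\delta,\lambda y_j\}$ for large $j$. As $\delta$ is arbitrary, $y_j\to R$. Finally, $R\le Y_n\le b_jy_j$ for $n_j\le n\le n_{j+1}$, so $D_n\to0$. ∎

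Each condition on the weights in Theorem 3.1 is necessary.

**Theorem 3.2.** *Let $\dim E=\infty$, and let $\{\varpi_n\}$ and $\{\alpha_n\}$ be as in (1.1). In each case below there is a problem with linear $f$ and continuous $T$ that has the stated property.*

*(a) If $\varpi_n\to\infty$, then $\{x_n\}$ does not converge weakly.*

*(b) If $\sum1/\varpi_n<\infty$, then $\lim f(x_n)<f^*$.*

*(c) If $E=\ell^q$, $2\le q<\infty$, $\theta\in(0,1]$ and (1.2) fails, then the problem has an error bound of order $\theta$ and $\{x_n\}$ does not converge weakly.*

*Proof.* In all three cases $\varpi_n\to\infty$. We construct a fan of segments from the origin, of which each cut removes only one.

**Step 1: the set and the objective.** Choose a normalized basic sequence $e,e',e_1,e_2,\dots$ in $E$ [17, Theorem 1.a.5]. Extend its coordinate functionals to $t,s,u_1,u_2,\ldots\in E^*$, with norms at most $A$, where $A\ge1$. In case (c), use the unit vector basis and $A=1$. In cases (a) and (b), the letter $q$ stands for $1$.

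In Steps 4 and 5 we shall choose $\frac16\ge\eta_1>\eta_2>\cdots>0$ and $1\ge r_1\ge r_2\ge\cdots>0$ such that
$$12r_k^q\le\max\{\varpi_k,1/\eta_k\}\,(\eta_k-\eta_{k+1}),\qquad\text{and either }\eta_k\to0\text{ or }\inf r_k>0.\tag{3.5}$$
Put $z_k=\eta_ke+e'+r_ke_k$ and
$$P_k=\overline{\operatorname{conv}}\{0,e',z_k,z_{k+1},\dots\},\qquad K=\{x:t(x)\le0,\ u_k(x)\le0\text{ for all }k\}.$$
Take $Q=P_1$, $f=-t$ and $a=J^{-1}(-s)$. We shall have $F(T)=K$, so that $\Gamma=[0,e']$ and $f^*=0$. Up to a constant,
$$G_n(x)=\|x\|^2+2s(x)-2\varpi_nt(x).$$
Since $P_k=\operatorname{conv}(\{z_k\}\cup P_{k+1})$ and $u_k$ vanishes on $P_{k+1}$,
$$P_k\cap\{u_k\le0\}=P_{k+1}.\tag{3.6}$$

**Step 2: the trajectory.** If $\varpi_n\eta_k\le1$, then $s-\varpi_nt\ge0$ on $P_k$, so $0$ minimizes $G_n$ on $P_k$. We claim that if $\varpi_n\eta_k>1$ and $n\ge k$, the minimizer is
$$\lambda z_k,\qquad\lambda=\min\{1,(\varpi_n\eta_k-1)/\|z_k\|^2\}.\tag{3.7}$$
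This point minimizes $G_n$ on $[0,z_k]$. It therefore suffices to show that the derivative of $G_n$ there is nonnegative in every direction $z_m-z_k$ with $k<m\le\infty$. Here $z_\infty:=e'$ and $\eta_\infty:=0$.

We have
$$\langle z_k-z_m,Jz_k\rangle\le3(\eta_k-\eta_m)+6r_k^q.$$
For $q=1$, this follows from $\|z_k\|\le3$. In $\ell^q$, the left side equals $\|z_k\|^{2-q}\big(\eta_k^{q-1}(\eta_k-\eta_m)+r_k^q\big)$, and $\|z_k\|\ge1$. Since $\varpi_n\ge\max\{\varpi_k,1/\eta_k\}\ge6$, condition (3.5) gives
$$\lambda\langle z_k-z_m,Jz_k\rangle\le\varpi_n(\eta_k-\eta_m).$$
This is the required inequality.

Now define $x_n$ and a counter $k(n)\le n$, starting from $k(1)=1$. Write $k=k(n)$.

- If $\varpi_n\eta_k\le1$, set $x_n=0$ and $k(n+1)=k$.
- Otherwise, define $x_n$ by (3.7), set $k(n+1)=k+1$, and say that $z_k$ is *used* at time $n$.

Every $z_k$ is used exactly once, because $\varpi_n\to\infty$. In the first case, the inertial point $w_n=-\alpha_nx_{n-1}$ lies in $K$. In the second case, it is
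$$w^k:=b_kz_k-\alpha_nx_{n-1},\qquad b_k=(1+\alpha_n)\lambda\in(0,2].$$
With $c_k=b_kr_k>0$, we have
$$u_k(w^k)=c_k,\qquad u_m(w^k)\le0\ \ (m\ne k),\qquad\operatorname{dist}(w^k,K)\le b_k\eta_k+c_k.$$
By (3.6), this trajectory is the run of (1.1), provided that $T$ fixes $K$ and produces the cut $\{u_k\le0\}$ at $w^k$.

**Step 3: the mapping.** If $u_k(x)>0$, the convex function $\mu\mapsto\|Jx-\mu u_k\|^2-\|x\|^2$ vanishes at $0$, has negative derivative there, and tends to infinity. It has a unique positive zero $\mu(x)$, which depends continuously on $x$. Put $R_kx=J^{-1}(Jx-\mu(x)u_k)$. The derivative at this zero is positive, so $u_k(R_kx)<0$. Moreover,
$$\phi(z,R_kx)-\phi(z,x)=2\mu(x)u_k(z)\qquad(z\in E).\tag{3.8}$$

Let $B_k$ be the closed ball with centre $w^k$ and radius $c_k/(4A)$. For $m\ne k$, the distance between $B_k$ and $B_m$ is at least $\max\{c_k,c_m\}/(2A)$. On $B_k$ we have
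$$u_k(x)\ge\tfrac34c_k,\qquad\operatorname{dist}(x,K)\le b_k\eta_k+2c_k.\tag{3.9}$$
By the alternative in (3.5), the last bound tends to $0$ along any sequence of indices on which $c_k\to0$.

Let $\chi(x)=1-4A\|x-w^k\|/c_k$ on $B_k$, and let $\chi=0$ outside the balls. Define $T=\Pi_K$ outside the balls, and
$$Tx=J^{-1}\big(\chi(x)JR_kx+(1-\chi(x))J\Pi_Kx\big)\qquad(x\in B_k).$$
Then $T$ fixes $K$, and by (3.8) it produces the required cut at $w^k$. Convexity, (3.8) and Lemma 2.2 with $f=0$ give
$$\phi(p,Tx)\le\phi(p,x)-(1-\chi(x))\,\phi(\Pi_Kx,x)\qquad(p\in K).\tag{3.10}$$
In particular, $T$ is continuous at the points of $K$. Infinitely many balls can approach a point only if their numbers $c_k$ tend to $0$, and then that point lies in $K$. Hence $T$ is continuous everywhere.

Let $\{y_i\}$ be bounded with $y_i-Ty_i\to0$, and suppose that $\operatorname{dist}(y_i,K)\ge\varepsilon>0$ for all $i$. Taking $p=0$ in (3.10) gives $\chi(y_i)\to1$. Thus $y_i\in B_{k_i}$ for large $i$, and $R_{k_i}y_i-y_i\to0$. Since $u_{k_i}(R_{k_i}y_i)<0$, (3.9) gives first $c_{k_i}\to0$ and then $\operatorname{dist}(y_i,K)\to0$, a contradiction. Therefore $F(T)=K$ and $T$ is relatively nonexpansive.

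**Step 4: proof of (b).** Choose $c\in(0,1]$ with $c\sum1/\varpi_j\le1/12$, and put
$$\eta_k=\frac1{12}+c\sum_{j\ge k}\frac1{\varpi_j},\qquad r_k=\frac c{12}.$$
Then (3.5) holds. For large $n$ we have $x_n=z_{k(n)}$, so $f(x_n)\to-1/12<f^*$.

**Step 5: proof of (a) and (c).** There are $\Lambda>1$ and a nondecreasing sequence of positive integers $N(n)$ such that
$$\varpi_{n+N(n)}\ge\Lambda^2\varpi_n$$
for infinitely many $n$. In case (a), this follows from unboundedness. In case (c), we take $N(n)=\lceil\varpi_n^{q/\theta}\rceil$.

Among these $n$, choose $n_1<n_2<\cdots$ so that, with $N_j=N(n_j)$,
$$\varpi_{n_1}\ge6,\qquad n_{j+1}\ge n_j+N_j+(N_1+\dots+N_j).$$
Divide the indices $k$ into consecutive groups of sizes $N_1,N_2,\dots$. In group $j$, put
$$\eta_k=\frac{\Lambda^{-i/N_j}}{\varpi_{n_j}}\quad(i=0,\dots,N_j-1),\qquad r_k^q=\frac{1-\Lambda^{-1/N_j}}{12}.$$
For every $k$ in group $j$ we have $\eta_{k+1}/\eta_k\le\Lambda^{-1/N_j}$. Also $\eta_k\to0$, so (3.5) holds.

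No member of group $j$ is used at a time $n\le n_j$. Hence at time $n=n_j+N_j$ the counter has not passed group $j$, and $\varpi_n\eta_{k(n)}\ge\Lambda$. By (3.7),
$$s(x_{n_j+N_j})\ge\min\{1,(\Lambda-1)/9\}.$$
From that time on, one point is used at each step until the first $j$ groups are exhausted. This happens before time $n_{j+1}$, so $x_{n_{j+1}}=0$. Thus $\{s(x_n)\}$ diverges.

It remains to check the error bound in case (c). In group $j$ we have $r_k^q\ge c/N_j\ge c'\varpi_{n_j}^{-q/\theta}$. Hence $\eta_k\le Cr_k^\theta$, and $b_k\eta_k\le2Cc_k^\theta$. In $\ell^q$, the mappings $J$ and $J^{-1}$ preserve the signs of coordinates. For $x\in B_k$ this gives $u_k(Tx)\le0$, so $\|x-Tx\|\ge\frac34c_k$. Outside the balls, $\|x-Tx\|\ge\operatorname{dist}(x,K)$. By (3.9), therefore,
$$\operatorname{dist}(x,K)\le C\|x-Tx\|^\theta$$
on bounded sets.

Every $y\in Q$ has nonnegative coordinates, so $\operatorname{dist}(y,\Gamma)=\|y-s(y)e'\|=\operatorname{dist}(y,K)$. Consequently $\operatorname{dist}(x,\Gamma)\le2\operatorname{dist}(x,Q)+\operatorname{dist}(x,K)$ for all $x$, and the error bound follows. ∎

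We now show that two of the obstructions survive when the mapping is an exact metric projection. Put $\Sigma_n=\sum_{k\le n}1/\varpi_k$.

**Theorem 3.3.** *Let $E=\ell^2$, and let $\{\varpi_n\}$ and $\{\alpha_n\}$ be as in (1.1). In each case below there is a problem with the stated property in which $f$ is linear, $T$ is the metric projection onto a closed convex set $K$, and $Q\cap\operatorname{int}K\ne\emptyset$.*

*(a) If $\limsup\varpi_n/\Sigma_n>0$, in particular if $\inf\varpi_n/\sqrt n>0$, then $\{x_n\}$ does not converge strongly.*

*(b) If $\sum1/\varpi_n<\infty$, then $\lim f(x_n)<f^*$.*

*Proof.* We prescribe the cuts first and recover $K$ afterwards. Each block of three cuts expels the iterate from one plane and creates a slightly tilted floor that draws it into the next.

**Step 1: the cuts.** Let $\sigma>0$ be small. In Step 4 we shall choose $M>0$, radii $r_j\in(0,1]$ and a strictly decreasing sequence $g_j>0$ such that, with $\tau_j=g_j-g_{j+1}$,
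$$g_j\le\sigma r_j,\qquad\tau_j\le\sigma g_j,\qquad r_j^2\le\sigma M\varpi_j\tau_j.\tag{3.11}$$
Below, $o(1)$ denotes a quantity that tends to $0$ with $\sigma$, uniformly in all indices, inertial parameters and data satisfying (3.11). The uniformity in Lemma 2.4 comes from compactness of $[0,1]^4$.

Write the points of $\ell^2$ as $x=(t,r_1\xi_1,r_2\xi_2,\dots)$, with $t\in\mathbb R$ and $\xi_j\in\mathbb R^2$. Put
$$L_j(x)=t+g_{j+1}+\tau_j\pi(\xi_j),\qquad Q=\Big\{x:\sum_j|\xi_j|^2\le1,\ L_1(x)\ge0,\ t\le1\Big\}.$$
Take $f=Mt$ and $a=(-1,0,0,\dots)$.

We denote the time $n=3(j-1)+i$, with $i\in\{1,2,3\}$, by $(j,i)$. For block $j$, apply Lemma 2.4 with $\rho_i=\alpha_{3(j-1)+i}$, $i=1,\dots,4$. Call the resulting objects $v_{j,i}$, $\ell_{j,i}$ and $\hat w_{j,i}$. With $\delta_1=0.98$ and $\delta_2=\delta_3=0.52$, define
$$C_n(x)=L_{j+1}(x)-\delta_ig_j\,\ell_{j,i}(\xi_j),\qquad n=(j,i).$$
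By Lemma 2.4(ii), $L_{j+1}$ is a convex combination of the three functions $C_n$ of block $j$.

Let $Q_n=Q\cap\{C_m\ge0\text{ for }m<n\}$, which contains $0$. Let $x_n$ minimize $G_n$ on $Q_n$, and let $w_n$ be the corresponding inertial point.

**Step 2: the position of the iterates.** We show that, for $n=(j,i)$,
$$-g_j\le t(x_n)\le-g_{j+1},\qquad\xi_j(x_n)=v_{j,i}+o(1),\qquad\sum_{m\ne j}|\xi_m(x_n)|^2=o(1).\tag{3.12}$$
Fix a small $\eta>0$, and let $v'$ be $v_{j,i}$ rotated counterclockwise through $\eta$ radians. Then $\pi(v')\ge\pi(v_{j,i})-\eta$, and $\ell_{j,l}(v')\le-c(\eta)<0$ for $l<i$.

Let $y$ be the point with $\xi_j=v'$, all other $\xi_m=0$, and $t=-g_{j+1}-\tau_j\pi(v')$. Then $L_m(y)\ge0$ for $m\le j$. So $y$ lies in $Q$ and satisfies the cuts of all earlier blocks. Also $L_{j+1}(y)\ge-2\sigma g_j$. Hence, for $\sigma$ small in terms of $\eta$, it satisfies the earlier cuts of block $j$. Thus $y\in Q_n$.

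On $Q$, the term $(t+1)^2$ of $G_n$ increases with $t$. From $G_n(x_n)\le G_n(y)$, $\varpi_n\ge\varpi_j$ and (3.11), we obtain
$$t(x_n)\le t(y)+\frac{r_j^2}{2M\varpi_n}\le-g_{j+1}-\tau_j\big(\pi(v_{j,i})-\eta-\sigma\big)\le-g_{j+1}.$$
Since $L_j\ge0$ on $Q_n$, it follows that $t(x_n)\ge-g_j$ and
$$\pi(\xi_j(x_n))\ge\pi(v_{j,i})-\eta-\sigma .$$
Moreover, $L_{j+1}(x_n)\le t(x_n)+g_{j+1}\le0$. The earlier cuts of block $j$ therefore force $\ell_{j,l}(\xi_j(x_n))\le0$ for $l<i$.

As $\eta$ is arbitrary, Lemma 2.4(i) gives $\xi_j(x_n)=v_{j,i}+o(1)$. The last assertion of (3.12) follows from $|v_{j,i}|=1$.

**Step 3: the set $K$.** By (3.12), for $n=(j,i)$ we have
$$t(w_n)=-g_j(1+o(1)),\qquad \xi_j(w_n)=\hat w_{j,i}+o(1).$$
If $i=1$ and $j>1$, then also $\xi_{j-1}(w_n)=\hat w_{j-1,4}+o(1)$. All other $\xi_m(w_n)$ are $o(1)$. Hence
$$\varepsilon_n:=-C_n(w_n)=g_j(\delta_i+o(1))>0 .$$
Define
$$K=\{x:C_n(x)\ge\varepsilon_n\text{ for all }n\},\qquad y_n=w_n+2\varepsilon_n\frac{\nabla C_n}{\|\nabla C_n\|^2}.$$
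The point $y_n$ is the projection of $w_n$ onto the half-space $\{C_n\ge\varepsilon_n\}$, which contains $K$. Also
$$\{z:\|z-y_n\|\le\|z-w_n\|\}=\{C_n\ge0\}.$$
So if $y_n\in K$ for every $n$, then $y_n=P_Kw_n$, and $\{x_n\}$ is the run of (1.1) for $T=P_K$.

The vector $\nabla C_n$ has $t$-component $1$. Its only other components lie in the planes $j$ and $j+1$ and have norms $O(g_j/r_j)$ and $\tau_{j+1}/r_{j+1}$. By (3.11),
$$t(y_n)=g_j(2\delta_i-1+o(1)),\qquad\xi_m(y_n)=\xi_m(w_n)+o(1)\ \text{ for all }m.$$
For $n'=(m,l)\ne n$, this gives
$$C_{n'}(y_n)-\varepsilon_{n'}=g_j\big[2\delta_i-1+o(1)\big]+g_m\big[1-\delta_l-\delta_l\,\ell_{m,l}(\xi_m(w_n))+o(1)\big].$$
All the $\delta$'s lie in $(\frac12,1)$. So both brackets are positive whenever $\ell_{m,l}(\xi_m(w_n))\le o(1)$. By Lemma 2.4(iii), only two cases remain, both with $i=1$.

- If $(m,l)=(j,2)$, the expression is at least $g_j\big(2\delta_1-\frac{15}4\delta_2+o(1)\big)=g_j(0.01+o(1))$.
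- If $(m,l)=(j-1,1)$, then $g_m=g_j(1+o(1))$, and the expression equals $g_j\delta_1\big(1-\ell_{m,1}(\hat w_{m,4})+o(1)\big)$.

Both are positive for small $\sigma$. Hence $y_n\in K$.

The point $z=(\frac12,0,0,\dots)$ lies in $Q$ and satisfies $C_n(z)-\varepsilon_n\ge\frac12$ for all $n$. Since $\|\nabla C_n\|\le2$, it lies in $\operatorname{int}K$. We now fix $\sigma\le\frac12$ small enough for all these estimates.

**Step 4: the parameters.** Suppose first that $\sum1/\varpi_n<\infty$. Choose $c>0$ with $c\sum1/\varpi_n\le\sigma^2/2$, and put
$$r_j=1,\qquad g_j=\frac\sigma2+c\sum_{m\ge j}\frac1{\varpi_m},\qquad M=\frac1{\sigma c}.$$
Then (3.11) holds, and $t(x_n)\to-\sigma/2$ by (3.12). On $\Gamma$, averaging the three constraints of block $j$ gives
$$t+g_{j+1}\ge L_{j+1}\ge g_j/2.$$
Letting $j\to\infty$, we obtain $t\ge-\sigma/4$ on $\Gamma$. This proves (b). It also proves (a) in this case, because by (3.12) the sequence is not Cauchy whenever $r_j=1$ for infinitely many $j$.

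Now let $\Sigma_n\to\infty$, and choose $\kappa$ with $0<3\varpi_1\kappa<\limsup\varpi_n/\Sigma_n$. Start from $g_1=\sigma$ and set $g_{j+1}=g_j-\tau_j$, where
$$(r_j,\tau_j)=\begin{cases}(1,\ \sigma g_j)&\text{if }\varpi_jg_j\ge\kappa,\\ (g_j/\sigma,\ \varpi_1g_j^2/\varpi_j)&\text{otherwise.}\end{cases}$$
Then (3.11) holds with $M=\max\{\sigma^{-2}/\kappa,\ \sigma^{-3}/\varpi_1\}$.

In the second case, $1/g_{j+1}-1/g_j\le2\varpi_1/\varpi_j$. If the first case occurred only finitely often, we would have $1/g_j\le3\varpi_1\Sigma_j$ for large $j$. The choice of $\kappa$ would then give $\varpi_jg_j\ge\kappa$ infinitely often, a contradiction. Thus $r_j=1$ infinitely often, and (a) follows. ∎

## 4 Applications

### 4.1 Fixed point, monotone inclusion and equilibrium problems

Let $U:E\to E$ be relatively nonexpansive. Let $J_r$ be the resolvent of a maximal monotone operator $S$, and let $T_r$ be the resolvent of a generalized mixed equilibrium problem as in [7, Lemma 2.17]. Suppose that
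$$\Gamma=Q\cap F(U)\cap S^{-1}0\cap GMEP\ne\emptyset .$$
Both resolvents are of firmly nonexpansive type, and hence relatively nonexpansive [18]. For $T=T_rJ_rU$ and every common fixed point $p$,
$$\phi(p,Tx)+\phi(Tx,J_rUx)+\phi(J_rUx,Ux)\le\phi(p,x).$$
If $\{y_n\}$ is bounded and $y_n-Ty_n\to0$, this inequality and Lemma 2.1 show that all three intermediate displacements tend to $0$. So $T$ is relatively nonexpansive and $Q\cap F(T)=\Gamma$.

Theorem 3.1 therefore applies to this combination of the three problems considered in [7]. For example, with $Q$ and $f$ as in Definition 1.2 and $\varpi_n=n$, the values $f(x_n)$ converge to the minimum of $f$ over the common solutions. We do not treat the totally asymptotically nonexpansive families of [6, 7].

### 4.2 Power weights in Hilbert space

**Corollary 4.1.** *Let $E=\ell^2$ and $\varpi_n=n^\nu$ with $\nu>0$, and let $\{\alpha_n\}$ be as in (1.1). Consider the problems with $f$ linear, $T=P_K$ and $Q\cap\operatorname{int}K\ne\emptyset$. Then $\{x_n\}$ converges strongly for all of them if and only if $\nu<1/2$, and $f(x_n)\to f^*$ for all of them if and only if $\nu\le1$.*

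*Proof.* Slater's condition gives an error bound of order $1$ by the usual argument. Let $z\in Q$ be the centre of a closed ball of radius $\rho$ in $K$. For $x\in Q$ and $d=\operatorname{dist}(x,K)$, the point $(\rho x+dz)/(\rho+d)$ lies in $Q\cap K$. Its distance from $x$ is at most $d\operatorname{diam}(Q)/\rho$. The bound for general $x$ follows by the triangle inequality. Now apply Theorems 3.1 and 3.3. ∎

The projection $P_K$ is the resolvent of the normal cone of $K$ for every $r>0$. Letting the resolvent parameters tend to infinity, as in [7], therefore cannot improve either threshold.

For irregular weights, (1.2) is exact for relatively nonexpansive mappings by Theorems 3.1 and 3.2. We have not determined whether it is also necessary within the smaller class of metric projections.
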